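# Splicing Iteration on Gaussian Data: Universality and Stretched-Exponential Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splicing and swapping algorithms for best-subset selection must terminate, because the objective decreases and there are finitely many supports. We prove that termination can take stretched-exponential time in the standard Gaussian linear model, with $n\asymp s\log p$ and $p$ a large power of $s$. With probability tending to one, some initial support forces the SCOPE splicing algorithm, and single-swap search under every pivot rule, along the same path of at least $\exp(s^{1/6}/8)$ steps. No part of the data is adversarial, and the restricted condition number can be arbitrarily close to one. The result follows from a universality theorem: the random least-squares landscape contains any prescribed weighted Max-Cut landscape of polynomially smaller size as a valley with no improving exit. We derive two further consequences under non-uniform reductions. Predicting the output of SCOPE is PSPACE-hard on almost every data set. If the response may depend on the design, finding any support at which SCOPE stops is PLS-hard on almost every design.

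## 1 Introduction

We study how long exchange algorithms run on the problem

$$\min_{\theta\in\mathbb R^p} f(\theta):=\frac1{2n}\|y-X\theta\|^2,\quad\text{s.t. }\|\theta\|_0\le s, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. Such an algorithm holds $s$ columns, exchanges some of them for others, refits, and accepts the exchange if the fit improves. SCOPE (Zhu et al., 2024) is a recent example. It has neither a step size nor a stopping tolerance, and relies on strict descent to terminate. We ask whether this finite termination is polynomial, at least for independent Gaussian data.

### 1.1 Literature review

Two lines of work bear on the question.

- *Exchange algorithms and hardness for subset selection.* Vats and Baraniuk (2013) and Gamarnik and Zadik (2017) analyse single swaps at the true sparsity. Splicing was introduced by Zhu et al. (2020), whose polynomial bound uses a threshold on the decrease of the objective. Zhu et al. (2024) need no threshold. They show that logarithmically many iterations find the true support when $s$ is correct, and cover it when $s$ is relaxed. In the relaxed case they do not bound the stopping time. Hardness results for (1) use constructed designs (Natarajan, 1995; Zhang et al., 2014; Lin et al., 2026), or essentially Gaussian designs that are ill-conditioned or have too few rows for identification (Gupte et al., 2024). They concern the quality of a solution rather than local optimality.

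- *The complexity of local search.* Local Max-Cut is PLS-complete and has exponentially long descents (Schäffer and Yannakakis, 1991). Randomness usually destroys such examples. After perturbation, all descents have polynomial length for $k$-means (Arthur et al., 2011) and for Max-Cut on complete graphs (Angel et al., 2017). On general graphs they have quasi-polynomial length (Etscheid and Röglin, 2017). These bounds hold from every starting point. The work closest to ours is the exception found by Michel and Scott (2024). On a specially built sparse graph with random weights, some executions of 3-FLIP are stretched-exponentially long. The greedy pivot rule avoids those executions, and they leave specific pivot rules and dense graphs open.

### 1.2 Motivation, Proposal and Contribution

Both lines suggest that exchange algorithms should stop quickly on Gaussian data. We show that this is false. Including a set of columns in a regression changes the partial correlations of all other columns. There are so many possible sets that one of them gives a small group of columns any prescribed small partial correlations, to exponential accuracy. We find such a set that is also stable under exchanges.

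1. **Universality.** With high probability, the landscape of (1) contains a closed copy of any given Max-Cut instance on about $s^{1/6}$ vertices. On this copy SCOPE performs steepest ascent of the cut (Theorem 3).
2. **A lower bound for every pivot rule.** From some initial support, SCOPE and every swap method take at least $\exp(s^{1/6}/8)$ steps (Theorem 4). The bound is unconditional.
3. **Hardness for other algorithms.** The output of SCOPE is PSPACE-hard to predict on almost every data set (Theorem 5). Finding a stopping support is PLS-hard on almost every design (Theorem 6).

We know of no earlier superpolynomial bound for splicing, even on worst-case data. Nor do we know of one for a standard local search problem on i.i.d. data that holds under every pivot rule.

We borrow two ideas. Michel and Scott use random subset sums (Lueker, 1998) to tune gains to exponential accuracy, and our tuning step is a nonlinear matrix analogue. Transferring properties from a planted model by a truncated second moment is standard, and is close to the covering lemmas of information theory.

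| | Michel and Scott (2024), 3-FLIP | This paper |
|---|---|---|
| Instance | constructed graph, random weights | i.i.d. Gaussian data |
| From a typical start | some execution is long | some execution is long |
| From the worst start | no bound for all pivot rules | every execution is long |
| Quantities tuned | scalar gains | a whole partial Gram matrix |

### 1.3 Organization

Section 2 describes the algorithms. Section 3 states the assumptions and main theorems. Section 4 applies them to computational complexity, and Section 5 concludes. All proofs are in the appendix.

## 2 Algorithms

### 2.1 Notation

The columns of $X$ are $x_j$, and $H=X^\top X/n$. For $\mathcal A\subseteq[p]$, the matrix $P^\perp_{\mathcal A}$ projects onto the orthogonal complement of the columns of $X_{\mathcal A}$, and $X_{\mathcal A}^+$ is the pseudoinverse. Let $\theta^{\mathcal A}$ be the least-squares fit on $\mathcal A$, and put

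$$f(\mathcal A)=f(\theta^{\mathcal A}),\qquad d^{\mathcal A}=-\nabla f(\theta^{\mathcal A})=X^\top P^\perp_{\mathcal A}y/n .$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest entry in modulus. Limits are taken as $s\to\infty$, and "with high probability" means with probability $1-o(1)$. Implied constants may depend on the constants $c$ and $K$ of Assumption 1.

### 2.2 Splicing and swapping

At a support $\mathcal A$ of size $s$, SCOPE lists the active indices by increasing $|\theta_j^{\mathcal A}|$ and the inactive indices by decreasing $|d_j^{\mathcal A}|$. Its *$k$-th candidate* exchanges the first $k$ entries of the two lists. It moves to the best candidate with $k\le k_{\max}$ if that strictly lowers $f$, and otherwise stops. Here $1\le k_{\max}\le s$.

A *swap* exchanges one active index for one inactive index and refits. A *swap method* makes strictly improving swaps, chosen by any rule, until none remains.

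We call $\mathcal A$ a *stopping support* if its first candidate does not lower $f$. The outputs of SCOPE and of all swap methods are stopping supports.

## 3 Algorithmic Properties

### 3.1 Assumptions

**Assumption 1.** Fix $c>0$ and $K\ge K_0(c)$, where $K_0(c)$ is defined in Appendix A.2. Let $p=\lceil s^K\rceil$ and $n=\lceil cs\log p\rceil$.

**Assumption 2.** The response is $y=X\theta^*+\epsilon$, and all entries of $X$ and $\epsilon$ are independent $N(0,1)$. The vector $\theta^*$ is deterministic, its support $\mathcal A^*$ has size $s^*\le s/2$, and its nonzero entries have modulus at least one. The case $\theta^*=0$ is allowed.

For large $c$, with high probability, the restricted condition number of order $3s$ is as close to one as desired and $\|\nabla f(\theta^*)\|_\infty\le2/\sqrt{cs}$. If also $1\le s^*\le s/10$, all hypotheses of the relaxed-sparsity theorems of Zhu et al. (2024, Section 3.4) hold.

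### 3.2 Universality of the Landscape

An *instance of size $m$* is a symmetric integer $m\times m$ matrix $G$ with zero diagonal and $\|G\|_{\max}\le2^m$. For a cut $\sigma\in\{\pm1\}^m$, let $\sigma^{(i)}$ be $\sigma$ with its $i$-th sign flipped. This flip increases the weight of the cut by

$$g_i(\sigma)=\sigma_i(G\sigma)_i .$$

The cut is *locally optimal* if $g_i(\sigma)\le0$ for all $i$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $G$ be a deterministic instance of size $m\in[s^{1/7},s^{1/6}]$. Label any $2m$ fixed columns outside $\mathcal A^*$ by the pairs $(i,\alpha)\in[m]\times\{\pm1\}$. With high probability there is a set $\mathcal A_\circ\supseteq\mathcal A^*$ of $s-m$ other columns such that the supports*

$$\mathcal A_\sigma=\mathcal A_\circ\cup\{(i,-\sigma_i):i\in[m]\}$$

*have the following properties for every $\sigma$.*

*(i) Every improving swap from $\mathcal A_\sigma$ leads to some $\mathcal A_{\sigma^{(i)}}$ with $g_i(\sigma)\ge0$. Every $i$ with $g_i(\sigma)>0$ gives an improving swap.*

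*(ii) For every $k_{\max}$, SCOPE stops at $\mathcal A_\sigma$ if $\sigma$ is locally optimal. Otherwise it moves to $\mathcal A_{\sigma^{(i)}}$ for an $i$ that maximizes $g_i(\sigma)$.*

The data are drawn without reference to $G$. The whole instance, including its exponentially large weight ratios, is encoded in the choice of $\mathcal A_\circ$.

### 3.3 Convergence Analysis

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(i) With high probability there is a support $\mathcal A^\dagger\supseteq\mathcal A^*$ of size $s$ from which SCOPE, for every $k_{\max}$, and every swap method follow the same path. This path has at least $\exp(s^{1/6}/8)$ steps.*

*(ii) Let $\theta^*=0$, and let $\mathcal A^0$ be any support of size $s$ chosen independently of the data. With high probability, $\mathcal A^\dagger$ can be chosen so that it is reached from $\mathcal A^0$ by $s$ improving swaps.*

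Since $n$ and $p$ are polynomial in $s$, the bound is $\exp((np)^{\Omega(1)})$. Trajectories do not change when the data are rescaled. Hence the smoothed complexity of these algorithms is superpolynomial at every perturbation size, already around the zero instance.

Theorem 4 is consistent with the linear rate of Zhu et al. (2024). Their relaxed-sparsity rate applies while $f(\theta^t)\ge f(\theta^*)$. Our path lies below that level and exchanges only noise variables.

## 4 Applications

### 4.1 Predicting the Output

A long path might still have an endpoint that is easy to compute. The next theorem rules this out, even with unlimited preprocessing of the data.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and fix any choice of $k_{\max}$. Let $\Phi_{X,y}$ map an initial support to the output of SCOPE. Suppose that for all large $s$, with probability at least $1/100$, the map $\Phi_{X,y}$ has a Boolean circuit of size $s^{O(1)}$. The circuit may depend arbitrarily on $(X,y)$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

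### 4.2 Finding a Stopping Support

One could also try a better initialization or a different algorithm. Neither helps if the guarantee must hold for all responses.

**Theorem 6.** *Let $X$ be standard Gaussian, and let Assumption 1 hold with $c$ above an absolute constant. Put $m=\lfloor s^{1/19}\rfloor$. With high probability there is a polynomial-size circuit, depending on $X$, that maps every instance $G$ of size $m$ to a rational $(s+m)$-sparse vector $\theta$ with the following property. For $y=X\theta$, every stopping support determines a locally optimal cut of $G$ through its intersection with $2m$ fixed columns.*

*In particular, suppose that for all large $s$, with probability at least $1/100$ over $X$, some polynomial-size circuit maps each such $\theta$ to a stopping support. Then every problem in PLS has polynomial-size circuits.*

## 5 Conclusion

Finite termination by strict descent does not give polynomial running time, even on well-conditioned Gaussian data. The gains along our paths are exponentially small, so an inverse-polynomial tolerance ends these runs. The acceptance threshold of Zhu et al. (2020) therefore cannot simply be dropped from a polynomial bound that is uniform over initializations.

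The support in Theorem 4 is shown to exist, and we do not find it efficiently. The running time from the default initialization under Assumption 2 remains open. We have not optimized the exponent $1/6$ or the constant $K_0$.

## Appendix A. Proof for Theoretical Results

### A.1 Proof Sketch for the Core Results

The following proposition contains the probabilistic work. It provides a frozen set $\mathcal F$ that tunes a small set $\mathcal B$. The columns of $\mathcal F$ are too useful to remove, and the columns outside $\mathcal F\cup\mathcal B$ are too weak to enter.

**Proposition 7.** *Suppose Assumptions 1 and 2 hold. Fix a set $\mathcal B$ of $b\in[s^{1/7},5s^{1/6}]$ columns outside $\mathcal A^*$, and an integer $0\le b'\le b$. Fix a symmetric matrix $\Sigma$ and a vector $z$, indexed by $\mathcal B$, with*

$$\|\Sigma-I\|_{\max}\le s^{-1/2},\qquad\|z-\mathbf 1\|_\infty\le s^{-1/2}.$$

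*There are deterministic numbers $\nu=1-o(1)$, $\beta\asymp s^{-1/2}$ and $\xi=\xi(c)>0$ for which the following holds with high probability. Some set $\mathcal F\supseteq\mathcal A^*$ of size $s-b'$, disjoint from $\mathcal B$, satisfies (V1)–(V4), where $\mathcal O=[p]\setminus(\mathcal F\cup\mathcal B)$.*

- *(V1) $\ \|X_{\mathcal B}^\top P_{\mathcal F}^\perp X_{\mathcal B}/(n\nu)-\Sigma\|_{\max}\le2^{-4b}$ and $\|X_{\mathcal B}^\top P_{\mathcal F}^\perp y/(n\nu\beta)-z\|_\infty\le2^{-4b}$.*
- *(V2) For all $\mathcal T\subseteq\mathcal B$, $\ \min_{j\in\mathcal F}|\theta_j^{\mathcal F\cup\mathcal T}|\ge(1+\xi)\beta$ and $\max_{i\in\mathcal O}|d_i^{\mathcal F\cup\mathcal T}|\le(1-\xi)\beta$.*
- *(V3) Let $\mathcal C_{\mathcal T}$ be the $s$ indices of $\mathcal O$ with the largest $|d_i^{\mathcal F\cup\mathcal T}|$. Uniformly in $\mathcal T\subseteq\mathcal B$ and $i\in\mathcal O$, the principal submatrix of $H$ on $\mathcal F\cup\mathcal B\cup\mathcal C_{\mathcal T}\cup\{i\}$ has least eigenvalue at least $1-o(1)$.*
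- *(V4) $\ \|X_{\mathcal B\cup\mathcal O}^\top P_{\mathcal F}^\perp X_{\mathcal B\cup\mathcal O}/n-\nu I\|_{\max}=O(s^{-1/2})$.*

The idea is to look for $\kappa\asymp s$ null columns that explain a fraction $1-\rho$ of the noise with equal coefficients. Put $\tau=2\kappa\log p/n$. There are enough subsets for such a fit to occur when $1/\rho<e^\tau$. Its coefficients exceed every outside gradient when $1/\rho>1+\tau$. Both conditions can hold with room to spare, and the spare room pays for the tuning.

We use three standard facts.

- **(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt N$ (Davidson and Szarek, 2001).
- **(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^N$ and $\|a\|\le1$, then $\Pr(|a^\top u|>t)\le2e^{-Nt^2/2}$.
- **(F3)** Let $U\in\mathbb R^{N\times\ell}$ have orthonormal columns. Let $V$ be a uniform $r$-dimensional subspace of $\mathbb R^N$, with $\min(r,N-r)>\ell$. Then $\Pi=U^\top P_VU$ has the matrix beta density
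$$c_{N,r}\det(\Pi)^{(r-\ell-1)/2}\det(I-\Pi)^{(N-r-\ell-1)/2},\qquad0\prec\Pi\prec I .$$
Here $c_{N,r}=\Gamma_\ell(\frac N2)/[\Gamma_\ell(\frac r2)\Gamma_\ell(\frac{N-r}2)]$ and $\Gamma_\ell(x)=\pi^{\ell(\ell-1)/4}\prod_{i=0}^{\ell-1}\Gamma(x-\frac i2)$ (Muirhead, 1982, Section 3.3).

### A.2 Proof of Proposition 7

**Step 1: constants.** Put

$$\kappa=s-b'-s^*,\qquad\tau=\frac{2\kappa\log p}n,\qquad\rho=\frac1{1+\tau+\tau^2/4},\qquad\gamma=1-\rho .$$

For large $s$ we have $\kappa\in[s/3,s]$ and $\tau\in[1/(2c),2/c]$. On this interval, $\log(1/\rho)<\tau$ and $\rho\tau<\gamma$. By compactness there is $\xi=\xi(c)\in(0,1)$ such that

$$\log(1/\rho)+6\xi/\rho\le\tau,\qquad\sqrt{\rho\tau}+5\xi\le\sqrt\gamma \tag{2}$$

throughout the interval. Define $K_0=\max\{3,\,3200/(c\xi^2)\}$ and

$$\beta=\frac{\sqrt{\rho\tau}+2\xi}{\sqrt\kappa},\quad N=n-s^*-1,\quad r=\kappa-1,\quad\nu=\frac{N-r}n,\quad\ell=b+1,\quad j_0=\ell^3\log^3s .$$

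Note that $j_0=o(s)$ and $N/r=O(\log s)$.

**Step 2: the planted law.** Let $\mathbb P$ be the law of $(X,\epsilon)$ in Assumption 2. Fix a set $\mathcal I$ of $\kappa$ columns outside $\mathcal A^*\cup\mathcal B$. Put $\mathcal F=\mathcal A^*\cup\mathcal I$ and $\bar x=X_{\mathcal I}\mathbf 1/\sqrt\kappa$, and define $w$ by

$$\epsilon=\sqrt\gamma\,\bar x+\sqrt\rho\,w .$$

Let $\mathbb Q_0$ be the law of $(X,\epsilon)$ under which $X$ and $w$ are independent standard Gaussians. The tuple $\mathcal Z=(X_{\mathcal A^*},X_{\mathcal B},\epsilon)$ has the same law under $\mathbb Q_0$ and $\mathbb P$.

Let $\mathscr G$ be the $\sigma$-field generated by $\mathcal Z$ and $\bar x$. Let $\mathbb L$ be the orthogonal complement of the span of $X_{\mathcal A^*}$ and $\bar x$, so that $\dim\mathbb L=N$. Define the $\mathscr G$-measurable matrices

$$Z=[X_{\mathcal B},w],\qquad S_0=Z^\top P_{\mathbb L}Z,\qquad U=P_{\mathbb L}ZS_0^{-1/2}.$$

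For $\mathcal J\subseteq\mathcal I$, let $V_{\mathcal J}$ be the column space of $P_{\mathbb L}X_{\mathcal J}$ and let $\Pi_{\mathcal J}=U^\top P_{V_{\mathcal J}}U$. Writing $\Pi=\Pi_{\mathcal I}$, we have

$$S:=Z^\top P_{\mathcal F}^\perp Z=S_0^{1/2}(I-\Pi)S_0^{1/2}. \tag{3}$$

Under $\mathbb Q_0$, the restriction of the linear map $X_{\mathcal I}$ to $\mathbf 1^\perp$ is standard Gaussian and independent of $\mathscr G$. Hence, given $\mathscr G$ and $X_{\mathcal J}$ with $|\mathcal J|<r$, the space $V_{\mathcal I}$ is uniform among the $r$-dimensional subspaces of $\mathbb L$ that contain $V_{\mathcal J}$.

Define the events

$$\Omega_0=\Big\{\Big\|\frac{S_0}N-I\Big\|\le\frac\ell{\sqrt s}\Big\},\qquad
\Omega_1=\Big\{\Big\|\frac S{n\nu}-\begin{pmatrix}\Sigma&\beta z/\sqrt\rho\\ \beta z^\top/\sqrt\rho&1\end{pmatrix}\Big\|_{\max}\le2^{-5b}\Big\}.$$

By (F1), $\mathbb Q_0(\Omega_0)=1-o(1)$. The next lemma shows that $\Omega_1$ is not too unlikely, and that a few columns of $\mathcal I$ reveal little about it.

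**Lemma 8.** *On $\Omega_0$, for large $s$:*

*(a) $\mathbb Q_0(\Omega_1\mid\mathscr G)\ge e^{-j_0}$.*

*(b) Let $j=|\mathcal J|$. If $j>j_0$ or $\operatorname{tr}\Pi_{\mathcal J}\le6j\ell/s$, then $\mathbb Q_0(\Omega_1\mid\mathscr G,X_{\mathcal J})\le e^j\,\mathbb Q_0(\Omega_1\mid\mathscr G)$.*

*Proof.* Put $\omega=\ell\log s/\sqrt s$. By (3), every value of $\Pi$ that corresponds to $\Omega_1$ satisfies $I-\Pi=\frac{N-r}N(I+O(\ell/\sqrt s))$ in operator norm. Therefore

$$\Pi=\frac rN\big(I+O(\omega)\big). \tag{4}$$

(a) Let $\psi_0$ be the density in (F3). Its domain has volume at most one, since each entry ranges over an interval of length one. So $\max\psi_0\ge1$.

Up to an additive constant, $\log\psi_0$ is the sum over the eigenvalues $x$ of $\Pi$ of

$$\tfrac12(r-\ell-1)\log x+\tfrac12(N-r-\ell-1)\log(1-x).$$

This function peaks at $x_*=\frac rN(1+O(\ell/s))$, and its second derivative is $O(s/x_*^2)$ on $[x_*/2,2x_*]$. Thus (4) gives

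$$\psi_0\ge\exp(-O(\ell s\omega^2))=\exp(-O(\ell^3\log^2s)).$$

In the variable $S/(n\nu)$, the event $\Omega_1$ is a cube of volume $\exp(-O(\ell^3))$. The affine change of variable to $\Pi$ has Jacobian $\det((N-r)S_0^{-1})^{(\ell+1)/2}\ge2^{-\ell^2}$. Multiplying these three bounds proves (a).

(b) For $j>j_0$ the claim follows from (a), so let $1\le j\le j_0$. Applying (F3) in the orthogonal complement of $V_{\mathcal J}$ in $\mathbb L$ gives the conditional density

$$\psi_{\mathcal J}(\Pi)=c_{N-j,r-j}\frac{\det(\Pi-\Pi_{\mathcal J})^{(r-j-\ell-1)/2}\det(I-\Pi)^{(N-r-\ell-1)/2}}{\det(I-\Pi_{\mathcal J})^{(N-j-\ell-1)/2}}$$

on $\Pi_{\mathcal J}\prec\Pi\prec I$. On this set,

$$\frac{\psi_{\mathcal J}}{\psi_0}=\Big[\frac{c_{N-j,r-j}}{c_{N,r}}\det(\Pi)^{-j/2}\Big]\cdot\frac{\det(I-\Pi^{-1}\Pi_{\mathcal J})^{(r-j-\ell-1)/2}}{\det(I-\Pi_{\mathcal J})^{(N-j-\ell-1)/2}} .$$

The inequalities $\log(x-1)\le(\log\Gamma)'(x)\le\log x$ give

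$$\frac{c_{N-j,r-j}}{c_{N,r}}\le\Big(\frac r{N-j-\ell-1}\Big)^{j\ell/2}.$$

By (4), the logarithm of the bracket is therefore at most $O\big(j\ell(\omega+(j+\ell)/s)\big)$.

Put $t=\operatorname{tr}\Pi_{\mathcal J}\le6j\ell/s=o(1)$. Then

$$\log\det(I-\Pi^{-1}\Pi_{\mathcal J})\le-\frac{Nt}r(1-O(\omega)),\qquad-\log\det(I-\Pi_{\mathcal J})\le t+t^2 .$$

The leading terms $\mp Nt/2$ cancel, so the logarithm of the second factor is at most $O\big(Nt(t+\omega+(j+\ell)/s)\big)$. Since $Nt=O(j\ell\log s)$ and $\ell=O(s^{1/6})$,

$$\log\frac{\psi_{\mathcal J}}{\psi_0}\le O\big(j\ell\log s\,(\omega+j_0\ell/s)\big)=O(js^{-1/6}\log^4s)\le j .$$

Integrating over $\Omega_1$ proves (b). ∎

Define the planted law $\mathbb Q=\mathbb Q_{\mathcal I}$ by

$$\frac{d\mathbb Q}{d\mathbb Q_0}=\frac{1_{\Omega_1}}{\mathbb Q_0(\Omega_1\mid\mathscr G)}\ \text{ on }\Omega_0,\qquad\frac{d\mathbb Q}{d\mathbb Q_0}=1\ \text{ otherwise}.$$

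It has three properties that we use below.

- It agrees with $\mathbb Q_0$ on $\mathscr G$.
- The columns in $\mathcal O$ are i.i.d. standard Gaussian and independent of $(\mathcal Z,X_{\mathcal I})$.
- It is invariant under $X_{\mathcal I}\mapsto X_{\mathcal I}R$ for orthogonal $R$ with $R\mathbf 1=\mathbf 1$, because this map preserves $\bar x$, $w$ and $V_{\mathcal I}$.

**Step 3: regularity under $\mathbb Q$.** Let $M=[X_{\mathcal F},X_{\mathcal B},w]$ and $\delta=7\sqrt{s/n}=o(1)$. By (F1), the bound

$$\|M^\top M/n-I\|\le\delta \tag{5}$$

fails with $\mathbb Q_0$-probability at most $2e^{-s/2}$. By Lemma 8(a) it fails with $\mathbb Q$-probability at most $o(1)+2e^{j_0-s/2}=o(1)$.

Consider the following $2\ell+1$ vectors in $\mathbb R^{\mathcal I}$, where $Z_i$ and $U_i$ denote columns:

$$X_{\mathcal I}^\top\epsilon/n-\sqrt{\gamma/\kappa}\,\mathbf 1,\qquad(X_{\mathcal F}^+Z_i)_{\mathcal I},\qquad X_{\mathcal I}^\top U_i/\sqrt n\qquad(i\le\ell). \tag{6}$$

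On $\Omega_0\cap\Omega_1$ and (5), each has norm at most $2\delta$. For the first two kinds this follows from (5). For the third, use $\|X_{\mathcal I}^\top U_i\|\le\|X_{\mathcal I}\|\,\|\Pi\|^{1/2}$ and (4).

Each vector $v$ in (6) is sent to $R^\top v$ by the symmetry above. So its component orthogonal to $\mathbf 1$ has a uniform direction. By (F2) and a union bound, with $\mathbb Q$-probability $1-o(1)$ all of them satisfy

$$\|v\|_\infty\le\frac{(1+3\sqrt{\log s})\|v\|}{\sqrt\kappa}\le\frac{56}{\sqrt{cK\kappa}}\le\frac\xi{\sqrt\kappa}. \tag{7}$$

Let $\Omega_2$ be the intersection of $\Omega_0$, $\Omega_1$, (5) and (7). It depends only on $(\mathcal Z,X_{\mathcal I})$, and $\mathbb Q(\Omega_2)=1-o(1)$.

**Step 4: (V1)–(V4) hold under $\mathbb Q$ with high probability.** Work on $\Omega_2$. Since $P_{\mathcal F}^\perp y=\sqrt\rho\,P_{\mathcal F}^\perp w$, the event $\Omega_1$ gives (V1).

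Let $\mathcal A=\mathcal F\cup\mathcal T$. By (V1), the coefficients on $\mathcal T$ and the entries of $d^{\mathcal A}$ on $\mathcal B\setminus\mathcal T$ all equal $(1+o(1))\beta$. Moreover,

$$\theta^{\mathcal A}_{\mathcal F}=\theta^*_{\mathcal F}+\sqrt{\gamma/\kappa}\,\mathbf 1_{\mathcal I}+\sqrt\rho\,X_{\mathcal F}^+w-\sum_{a\in\mathcal T}\theta_a^{\mathcal A}X_{\mathcal F}^+x_a .$$

We have $b\beta=o(1)$. So by (7) the coefficients on $\mathcal I$ are at least $(\sqrt\gamma-\xi-o(1))/\sqrt\kappa$. By (5), those on $\mathcal A^*$ have modulus at least $1-o(1)$.

The columns in $\mathcal O$ are independent of these quantities. With high probability, all $i\in\mathcal O$ and $a\in\mathcal B$ therefore satisfy

$$|x_i^\top P_{\mathcal F}^\perp w|\le\sqrt{2\log p}\,\|w\|,\qquad|x_i^\top P_{\mathcal F}^\perp x_a|\le2\sqrt{\log p}\,\|x_a\| .$$

The residual at $\mathcal A$ is $P_{\mathcal F}^\perp(\sqrt\rho\,w-X_{\mathcal T}\theta_{\mathcal T}^{\mathcal A})$. Hence $|d_i^{\mathcal A}|\le(\sqrt{\rho\tau}+o(1))/\sqrt\kappa$ for all $\mathcal T$ and $i\in\mathcal O$. Together with (2) and $\beta\sqrt\kappa\le1$, these bounds prove (V2).

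Property (V4) follows from (V1), the last display, and Gaussian and chi-squared tail bounds for pairs of columns in $\mathcal O$. The errors are $O(\sqrt{\log p/n})=O(s^{-1/2})$.

For (V3), fix $\mathcal T$ and $i$. Let $u$ be the unit vector along the residual at $\mathcal A$, and let $P=I-uu^\top$. The residual has norm of order $\sqrt n$, so $\|X_{\mathcal F\cup\mathcal B}^\top u\|^2=O(nb\beta^2)=o(n)$. By (5), $PX_{\mathcal F\cup\mathcal B}$ has Gram matrix $n(I+o(1))$.

Condition on $(\mathcal Z,X_{\mathcal I})$ and on $X_{\mathcal O}^\top u$. This fixes $\mathcal C=\mathcal C_{\mathcal T}\cup\{i\}$ and leaves $PX_{\mathcal C}$ standard Gaussian in $u^\perp$. By (F1), except with probability $4e^{-s/2}$, its Gram matrix is $n(I+o(1))$ and its projection onto the span of $PX_{\mathcal F\cup\mathcal B}$ has norm $O(\sqrt s)$. Then $PX_{\mathcal F\cup\mathcal B\cup\mathcal C}$ has Gram matrix $n(I+o(1))$. Removing $P$ can only increase the Gram matrix in the semidefinite order. A union bound over at most $2^bp$ pairs $(\mathcal T,i)$ proves (V3).

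**Step 5: transfer to $\mathbb P$.** Choose $\kappa$ disjoint groups of $q=\lfloor p/(2s)\rfloor$ columns outside $\mathcal A^*\cup\mathcal B$. They can also be made to avoid any further $s$ fixed columns. A *transversal* contains one column from each group.

**Lemma 9.** *For each transversal $\mathcal I$, let $\Omega^{\mathcal I}$ be an event, and suppose that $\min_{\mathcal I}\mathbb Q_{\mathcal I}(\Omega^{\mathcal I})=1-o(1)$. Then $\mathbb P(\bigcup_{\mathcal I}\Omega^{\mathcal I})=1-o(1)$.*

*Proof.* Put $L_{\mathcal I}=1_{\Omega_2}\,d\mathbb Q_{\mathcal I}/d\mathbb P$, which is a function of $(\mathcal Z,X_{\mathcal I})$. We claim that for every $\mathcal J\subseteq\mathcal I$ of size $j$,

$$\mathbb E_{\mathbb P}[L_{\mathcal I}\mid\mathcal Z,X_{\mathcal J}]\le\lambda^j,\qquad\lambda=e\,p^{1-c\xi}. \tag{8}$$

Let $L_{\mathcal J}^0$ be the likelihood ratio of $\mathbb Q_0$ to $\mathbb P$ for the variables $(\mathcal Z,X_{\mathcal J})$. Put $\mu=\sqrt{\gamma/\kappa}\,X_{\mathcal J}\mathbf 1$ and $u=\gamma j/\kappa$. Under $\mathbb Q_0$, the law of $\epsilon$ given $X_{\mathcal J}$ is $N(\mu,(1-u)I)$. Thus

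$$\log L_{\mathcal J}^0=-\frac n2\log(1-u)+\frac{2\epsilon^\top\mu-\|\mu\|^2-u\|\epsilon\|^2}{2(1-u)} .$$

On $\Omega_2$, (7) gives $\epsilon^\top\mu\le nu+\xi nj/\kappa$. By (5), both $\|\mu\|^2$ and $u\|\epsilon\|^2$ are at least $(1-\delta)nu$. Convexity gives $-\log(1-u)\le(j/\kappa)\log(1/\rho)$. Using $1-u\ge\rho$ and (2), we obtain

$$\log L_{\mathcal J}^0\le\frac{nj}\kappa\Big(\frac12\log\frac1\rho+\frac{\xi+\delta}\rho\Big)\le\frac{nj}\kappa\Big(\frac\tau2-\xi\Big)\le j(1-c\xi)\log p . \tag{9}$$

Next let $1\le j\le j_0$. On $\Omega_2$, (5) shows that the squared least singular value of $P_{\mathbb L}X_{\mathcal J}$ is at least $(1-\delta)(1-j/\kappa)n\ge n/2$. By (7),

$$\operatorname{tr}\Pi_{\mathcal J}\le\frac2n\|X_{\mathcal J}^\top U\|_F^2\le\frac{2j\ell}\kappa\le\frac{6j\ell}s .$$

So $\Omega_2$ implies $\Omega_0$, the bound (9), and the hypothesis of Lemma 8(b). All three are determined by $\mathscr G$ and $X_{\mathcal J}$. The left side of (8) equals

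$$L_{\mathcal J}^0\cdot\mathbb E_{\mathbb Q_0}\Big[1_{\Omega_2}\frac{d\mathbb Q}{d\mathbb Q_0}\,\Big|\,\mathcal Z,X_{\mathcal J}\Big].$$

Condition first on $\mathscr G$ and $X_{\mathcal J}$. By Lemma 8(b) the conditional expectation is at most $e^j$, and it vanishes unless (9) holds. This proves (8).

Now put $Y=q^{-\kappa}\sum_{\mathcal I}L_{\mathcal I}1_{\Omega^{\mathcal I}}$, so that $\mathbb E_{\mathbb P}Y=1-o(1)$. If $\mathcal I\cap\mathcal I'=\mathcal J$, then $L_{\mathcal I}$ and $L_{\mathcal I'}$ are independent under $\mathbb P$ given $(\mathcal Z,X_{\mathcal J})$. By (8) and $\mathbb E_{\mathbb P}L_{\mathcal I'}\le1$, we get $\mathbb E_{\mathbb P}[L_{\mathcal I}L_{\mathcal I'}]\le\lambda^{|\mathcal J|}$. Hence

$$\mathbb E_{\mathbb P}Y^2\le\sum_{j=0}^\kappa\binom\kappa jq^{-j}\lambda^j\le\exp(\kappa\lambda/q)=\exp\big(O(s^2p^{-c\xi})\big)=1+o(1),$$

because $Kc\xi\ge3$. Therefore $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2=1-o(1)$. ∎

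Step 4 and Lemma 9 together prove Proposition 7. ∎

### A.3 Proof of Theorems 3 and 4

We need two deterministic lemmas.

**Lemma 10.** *Let $\mathcal A'=(\mathcal A\setminus\mathcal R)\cup\mathcal C$, where $\mathcal R\subseteq\mathcal A$ and $\mathcal C\cap\mathcal A=\emptyset$. If $H$ has least eigenvalue at least $\lambda>0$ on $\mathcal A\cup\mathcal C$, then*

$$f(\mathcal A')-f(\mathcal A)\ge\frac\lambda2\|\theta^{\mathcal A}_{\mathcal R}\|^2-\frac1{2\lambda}\|d^{\mathcal A}_{\mathcal C}\|^2 .$$

*Proof.* Put $v=\theta^{\mathcal A'}-\theta^{\mathcal A}$. Since $d^{\mathcal A}$ vanishes on $\mathcal A$, the left side equals $-v_{\mathcal C}^\top d_{\mathcal C}^{\mathcal A}+\frac12v^\top Hv$. Use $v^\top Hv\ge\lambda(\|v_{\mathcal C}\|^2+\|\theta_{\mathcal R}^{\mathcal A}\|^2)$ and minimize over $v_{\mathcal C}$. ∎

**Lemma 11.** *Let $m\to\infty$, $|\mathcal B|\le5m$ and $\eta=2^{-12m}$. Let the symmetric matrix $W$ and the vector $h$ have entries of modulus at most $2^{4m}$. Suppose that, up to $2^{-15m}$ in each entry,*

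$$\frac{X_{\mathcal B}^\top P_{\mathcal F}^\perp X_{\mathcal B}}{n\nu}=I+\eta W,\qquad\frac{X_{\mathcal B}^\top P_{\mathcal F}^\perp y}{n\nu\beta}=\mathbf 1+\eta(h+W\mathbf 1). \tag{10}$$

*For $\mathcal T\subseteq\mathcal B$, let $\mathcal A=\mathcal F\cup\mathcal T$ and $\mathcal D=\mathcal B\setminus\mathcal T$. Define the scores $\phi=h+W\mathbf 1_{\mathcal D}$ and the energy $E(\mathcal D)=\mathbf 1_{\mathcal D}^\top W\mathbf 1_{\mathcal D}+2h^\top\mathbf 1_{\mathcal D}$. Then, uniformly in $\mathcal T$,*

$$\theta_a^{\mathcal A}=\beta(1+\eta\phi_a+o(\eta))\ \ (a\in\mathcal T),\qquad d_a^{\mathcal A}=\nu\beta(1+\eta\phi_a+o(\eta))\ \ (a\in\mathcal D),$$

$$f(\mathcal A)=f_0+\tfrac12\nu\beta^2\eta\,(E(\mathcal D)+o(1)),$$

*where $f_0$ depends on $\mathcal T$ only through $|\mathcal T|$.*

*Proof.* Call the two left sides of (10) $\tilde\Sigma$ and $\tilde z$, and put $v=\tilde\Sigma_{\mathcal T\mathcal T}^{-1}\tilde z_{\mathcal T}$. Regressing out $\mathcal F$ gives

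$$\theta_{\mathcal T}^{\mathcal A}=\beta v,\qquad d_{\mathcal D}^{\mathcal A}=\nu\beta(\tilde z_{\mathcal D}-\tilde\Sigma_{\mathcal D\mathcal T}v),\qquad f(\mathcal A)=f(\mathcal F)-\tfrac12\nu\beta^2\tilde z_{\mathcal T}^\top v .$$

Expand the inverse to first order in $\eta$. All errors are $m^{O(1)}(2^{8m}\eta^2+2^{-15m})=o(\eta)$. This gives the first two formulas, and

$$\tilde z_{\mathcal T}^\top v=|\mathcal T|+\eta\big(E(\mathcal B)-E(\mathcal D)\big)+o(\eta)$$

gives the third. ∎

When $W$ and $h$ are integral, every strict inequality between scores, or between energies of sets of equal size, therefore carries over to the regression.

**Proof of Theorem 3.** *The gadget.* Let $\mathcal B$ consist of the $2m$ columns $(i,\alpha)$ and $2m+1$ *guards*, labelled $(i,\alpha)'$ and $\star$. The guards will spoil every splice of size two or more.

Let $u_{i\alpha}$, $v_{i\alpha}$ and $v_\star$ indicate whether $(i,\alpha)$, $(i,\alpha)'$ and $\star$ belong to the omitted set $\mathcal D$. Put $\Lambda=8^m$ and

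$$\chi_i=\sum_\alpha\alpha(u_{i\alpha}+v_{i\alpha}),\qquad t_i=\sum_\alpha(u_{i\alpha}+v_{i\alpha}).$$

Define $W$ and $h$ as the coefficients of the following quadratic polynomial, ignoring its constant term and leaving squares unreduced:

$$E=8m\,\chi^\top G\chi+4\sum_ii\chi_i+\Lambda\sum_i(t_i-1)^2+\sum_{i,\alpha}v_{i\alpha}(2+\Lambda v_{i\alpha}+2\Lambda u_{i\alpha})+v_\star(\Lambda v_\star-8m). \tag{11}$$

Then $\phi=\frac12\nabla E$, and for large $m$ the entries of $W$ and $h$ are integers of modulus at most $2^{4m}$.

Apply Proposition 7 with $b=4m+1$ and $b'=3m+1$, taking $\Sigma$ and $z$ to be the right sides of (10). By (V1), Lemma 11 applies. Let $\mathcal A_\circ$ be $\mathcal F$ together with all guards. Then $\mathcal A_\sigma$ omits from $\mathcal B$ exactly $\mathcal D_\sigma=\{(i,\sigma_i):i\in[m]\}$.

Call every other $m$-element set $\mathcal D\subseteq\mathcal B$ *invalid*. An invalid set contains a guard or has some $t_i\ne1$. The first two terms of (11) are $o(\Lambda)$, so

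$$E(\mathcal D)\ge\Lambda-o(\Lambda)\ \text{ for invalid }\mathcal D,\qquad|E(\mathcal D_\sigma)|=o(\Lambda). \tag{12}$$

Put $\hat g_i=8m\,g_i(\sigma)+2i\sigma_i$. These are distinct even integers, and $\hat g_i$ has the sign of $g_i$ whenever $g_i\ne0$. Flipping $\sigma_i$ lowers $E$ by $4\hat g_i$.

*Part (i).* At $\mathcal A_\sigma$, the coefficients of the active columns of $\mathcal B$ and the gradient magnitudes of its inactive columns are $(1+o(1))\beta$. Suppose a swap removes a column of $\mathcal F$ or inserts a column of $\mathcal O$. Then (V2), (V3) and Lemma 10 show that it increases $f$. Any other swap either gives an invalid set, which increases $f$ by (12), or flips one sign $\sigma_i$. That flip improves $f$ exactly when $\hat g_i>0$. This proves (i).

*Part (ii).* By (V2), the columns of $\mathcal B$ come first in both of SCOPE's lists. Their scores at $\mathcal D_\sigma$ are as follows.

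| Column | Status | Score |
|---|---|---|
| $(i,\sigma_i)$ | inactive | $\hat g_i$ |
| $(i,-\sigma_i)$ | active | $-\hat g_i$ |
| $(i,-\sigma_i)'$ | active | $-\hat g_i+1$ |
| $(i,\sigma_i)'$ | active | $\hat g_i+1+\Lambda$ |
| $\star$ | active | $-4m$ |

If $\sigma$ is locally optimal, then every $\hat g_i\le2m$. So $\star$ has the lowest active score, and every candidate removes a guard.

Otherwise let $i$ maximize $\hat g_i$. Then $i$ also maximizes $g_i$, and $\hat g_i\ge6m$. The active list begins with $(i,-\sigma_i)$ and then $(i,-\sigma_i)'$, while the inactive list begins with $(i,\sigma_i)$. So the first candidate is $\mathcal A_{\sigma^{(i)}}$, which improves $f$, and every later candidate removes a guard.

It remains to show that the candidates that remove a guard increase $f$. For $k\le m$ the exchange takes place within $\mathcal B$, and (12) applies. In particular, the $m$-th candidate $\mathcal A''$ is worse than $\mathcal A_\sigma$.

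For $k>m$, the $k$-th candidate arises from $\mathcal A''$ by exchanging $k-m$ further columns for columns of $\mathcal C_{\mathcal T}$, where $\mathcal T=\mathcal B\setminus\mathcal D_\sigma$. By (V2) and Lemma 11, all coefficients at $\mathcal A''$ have modulus at least $(1-o(1))\beta$, and all gradients on $\mathcal O$ have modulus at most $(1-\xi)\beta$. By (V3) and Lemma 10, the candidate is worse than $\mathcal A''$. ∎

**Proof of Theorem 4.** (i) Michel and Scott (2024, Section 2 and Theorem 2.1) construct, for each $R$, a graph with $8R+4$ vertices and integer weights of modulus at most $2\cdot8^{R+1}$. It has a cut $\sigma^0$ from which there is a unique maximal sequence of improving flips, and this sequence has length $\Omega(3^R)$.

At every vertex of their graph, either one incident weight exceeds the sum of the others in modulus, or the incident weights divided by their greatest common divisor have an odd sum. Hence no gain $g_i(\sigma)$ is zero. Take the largest $R$ with $m=8R+4\le s^{1/6}$, apply Theorem 3, and put $\mathcal A^\dagger=\mathcal A_{\sigma^0}$. The length bound follows because $\log3>1$.

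(ii) Condition on $\mathcal A^0=\{o_1,\dots,o_s\}$, and choose $\mathcal B$ and the groups of Step 5 disjoint from it. By Lemma 9 it suffices to prove that the required swaps exist with high probability under $\mathbb Q$. Work on $\Omega_2$.

Let $\mathcal A'\subsetneq\mathcal A^\dagger$ and $\mathcal R=\mathcal A^\dagger\setminus\mathcal A'$. The normal equations give

$$d^{\mathcal A'}_{\mathcal R}=n^{-1}X_{\mathcal R}^\top P_{\mathcal A'}^\perp X_{\mathcal R}\,\theta_{\mathcal R}^{\mathcal A^\dagger}.$$

By (5) and the coefficient bounds of Step 4, some entry has modulus at least $(1-o(1))\beta$. We can thus order $\mathcal A^\dagger$ as $a_1,\dots,a_s$, using only $(\mathcal Z,X_{\mathcal I})$, so that

$$|d_{a_t}^{\{a_1,\dots,a_{t-1}\}}|\ge(1-o(1))\beta\quad\text{for all }t.$$

The $t$-th swap replaces $o_t$ by $a_t$. Let $\mathcal M=\{a_1,\dots,a_{t-1},o_{t+1},\dots,o_s\}$. The column $x_{o_t}$ is independent of $(y,X_{\mathcal M})$, and $f(\mathcal M)\le1$. So by (F2), except with probability $O(s^{-2})$,

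$$f(\mathcal M)-f(\mathcal M\cup\{o_t\})\le\frac{6\log s}n\le\frac6{cKs}.$$

After $a_1,\dots,a_{t-1}$ are regressed out, the columns $o_{t+1},\dots,o_s$ span a uniform subspace of dimension at most $s$. The squared projection of a fixed unit vector onto it is within $O(\sqrt{s\log s}/n)=o(\beta)$ of its mean, except with probability $O(s^{-2})$. This follows from chi-squared tail bounds. By polarization, $|d_{a_t}^{\mathcal M}|\ge(1-o(1))\beta$. Therefore

$$f(\mathcal M)-f(\mathcal M\cup\{a_t\})\ge\frac{\beta^2}3\ge\frac{\xi^2}s>\frac6{cKs}.$$

So the swap improves $f$. A union bound over $t$ completes the proof. ∎

### A.4 Proof of Theorems 5 and 6

We use the theorem that Max-Cut with single flips is PLS-complete under *tight* reductions (Schäffer and Yannakakis, 1991). Thus every instance of a PLS problem is mapped in polynomial time to an integer-weighted graph, with polynomial-time maps that encode solutions as cuts and decode cuts as solutions. Locally optimal cuts decode to local optima. Moreover, every maximal improving path from the encoding of a solution $x$ ends at a cut that decodes to a local optimum reachable from $x$.

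**Proof of Theorem 5.** Fix a polynomial-space Turing machine and an input length. Consider the local search problem whose solutions are pairs of a configuration and a bounded binary counter. The objective is the counter. The only neighbour of a solution advances the machine by one step and increments the counter, with halting configurations repeating. Take the counter bound above the running time. Then the only local optimum reachable from an initial configuration with counter zero shows whether the machine accepts.

The tight reduction gives one weighted graph for this input length. Add isolated vertices until it is an instance of some polynomial size $m$, and put $s=m^6$. For large $s$, some data set both satisfies Theorem 3 and has a small circuit for $\Phi_{X,y}$. Hard-wire this circuit and $\mathcal A_\circ$.

Given an input, encode its initial configuration as a cut $\sigma$ and evaluate $\Phi_{X,y}(\mathcal A_\sigma)$. By Theorem 3(ii), the result is $\mathcal A_{\sigma'}$, where $\sigma'$ ends a maximal improving path from $\sigma$. Decoding $\sigma'$ decides the input. ∎

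**Proof of Theorem 6.** By (F1) and a union bound, for large $c$ and with high probability, all principal submatrices of $H$ of order $3s$ have spectrum in $[0.99,1.01]$.

*One tuned set serves all instances.* Let $\mathcal B_0=[m]\times\{\pm1\}$. Let $\mathcal U\subset\mathbb R^{\mathcal B_0}$ consist of the coordinate vectors and all sums of two distinct coordinate vectors. For each $u\in\mathcal U$ and each integer $l$ with $m<l\le6m$, create three *switches* with vector $2^{-l}u$. This gives $b_1=15m|\mathcal U|$ switches. Create $b_1$ more with vector zero.

Let $\mathcal B$ consist of $\mathcal B_0$ and all switches, so that $b\asymp s^{3/19}$. Define $\Sigma$ blockwise:

- On the switches it is the identity.
- On $\mathcal B_0$ it is $I+\frac12 4^{-m}\sum_{u\in\mathcal U}uu^\top$.
- The block between a switch and $\mathcal B_0$ is the vector of that switch.

Apply Proposition 7 with $\theta^*=0$, $z=\mathbf 1$ and $b'=b_1+m$. We use only (V4) and the first half of (V1), which concern $X$ alone. Hard-wire $\mathcal F$.

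Given $G$, define $W$ and $h$ on $\mathcal B_0$ by (11) with the guard variables deleted. Write $W=\sum_{u\in\mathcal U}c_uuu^\top$ with integers $|c_u|\le2m\,2^{4m}$. The number $\frac12 4^{-m}-\eta c_u$ is a multiple of $\eta=4^{-6m}$ in $[0,4^{-m})$. Select switches of type $u$ according to its base-4 digits, and add zero switches until exactly $b_1$ are selected.

Let $\mathcal F'$ be $\mathcal F$ together with the selected switches, so that $|\mathcal F'|=s-m$. The Schur complement of $\Sigma$ with respect to these switches equals $I+\eta W$ on $\mathcal B_0$. By (V1), so does $X_{\mathcal B_0}^\top P_{\mathcal F'}^\perp X_{\mathcal B_0}/(n\nu)$, up to $b^{O(1)}2^{-4b}$.

Let $\theta$ equal $s$ on $\mathcal F'$, equal $\mathbf 1+\eta h$ on $\mathcal B_0$, and vanish elsewhere. Put $y=X\theta$. Then (10) holds for $(\mathcal F',\mathcal B_0)$ with $\beta=1$.

Let $\mathcal A$ be a stopping support. Suppose an inactive $i$ and an active $j$ satisfy $|d_i^{\mathcal A}|>2|\theta_j^{\mathcal A}|$. Setting coordinate $j$ to zero and coordinate $i$ to $d_i^{\mathcal A}$ changes $f$ by at most

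$$-(d_i^{\mathcal A})^2+0.505\big((d_i^{\mathcal A})^2+(\theta_j^{\mathcal A})^2\big)<0 .$$

Since the first candidate does not improve $f$, it follows that

$$\max_{i\notin\mathcal A}|d_i^{\mathcal A}|\le2\min_{j\in\mathcal A}|\theta_j^{\mathcal A}| . \tag{13}$$

*The support $\mathcal A$ contains $\mathcal F'$.* Suppose it misses $l\ge1$ elements of $\mathcal F'$, and let $\mathcal D=\operatorname{supp}(\theta)\setminus\mathcal A$. Then

$$\theta_{\mathcal D}^\top d_{\mathcal D}^{\mathcal A}=2f(\mathcal A)\ge0.99\,ls^2,\qquad\|\theta_{\mathcal D}\|_1\le ls+4m .$$

So the left side of (13) is at least $0.9s$. On the other hand,

$$\|\theta_{\mathcal A}^{\mathcal A}-\theta_{\mathcal A}\|=\|H_{\mathcal A\mathcal A}^{-1}H_{\mathcal A\mathcal D}\theta_{\mathcal D}\|\le0.02\,s\sqrt l .$$

The set $\mathcal A\setminus\mathcal F'$ has at least $l$ elements, so one of them has $|\theta_j^{\mathcal A}|\le2+0.02s$. This contradicts (13).

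*The set $\mathcal T=\mathcal A\setminus\mathcal F'$ lies in $\mathcal B_0$.* By (V4), the Gram matrix of $P_{\mathcal F}^\perp X_{\mathcal B\cup\mathcal T}/\sqrt n$ is within $O(b/\sqrt s)=o(1/m)$ of $\nu I$ in operator norm. The same then holds for its Schur complement with respect to the selected switches. Hence every coefficient on $\mathcal T\setminus\mathcal B_0$ is $o(1)$, while $d_a^{\mathcal A}=1+o(1)$ on the nonempty set $\mathcal B_0\setminus\mathcal T$. By (13), $\mathcal T\subseteq\mathcal B_0$.

*The omitted set encodes a locally optimal cut.* Apply Lemma 11 with $\mathcal D=\mathcal B_0\setminus\mathcal T$. The score of $(i,\alpha)$ is $\Lambda(t_i-1)+o(\Lambda)$, and $\sum_it_i=m$.

If some $t_i\ne1$, the first candidate inserts a column from a pair with $t_i=2$ and removes one from a pair with $t_i=0$. This lowers $E$ by $2\Lambda-o(\Lambda)$, which is impossible at a stopping support. So $\mathcal D=\mathcal D_\sigma$ for some $\sigma$.

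The first candidate then flips the sign with the largest $\hat g_i$, and it improves $f$ if any $g_i(\sigma)>0$. Therefore $\sigma$ is locally optimal. The final assertion of the theorem follows from the PLS-completeness of Max-Cut, after padding with isolated vertices. ∎
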